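# Reaching Nash Equilibria in Finite-Horizon Multiagent Concurrent Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an iterated concurrent game whose goals are deterministic finite-word automata (DFAs), one can decide in PSPACE whether a pure Nash equilibrium with a given set of winners exists. For a fixed number of agents, polynomial time suffices. We ask whether the agents can get to such an equilibrium by profitable unilateral changes of strategy. Strategies are arbitrary functions of the history, so this process runs on an uncountable graph. We show that it is decidable whether an equilibrium with given winners can be reached from a given finite-state profile, whether the process can cycle, and whether it always terminates. For every fixed number $k\ge 12$ of agents, all three problems are EXPSPACE-complete. We also show that if one profile can be reached from another, then it can be reached within a number of steps that depends only on the action sets.

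## 1 Introduction

A multiagent system is often analyzed by treating its components as players and computing the equilibria of the resulting game [2]. In *iterated Boolean games* (iBGs) [8], the agents repeatedly and simultaneously choose public actions, and each agent has a temporal goal over the resulting trace. When the goals are tasks to be completed, it is natural to let a finite prefix of the trace satisfy them [9].

Rajasekaran and Vardi [17] study these games with DFA goals. A planner names a set $W$ of agents and asks for a *$W$-NE*, a pure Nash equilibrium whose winners are exactly $W$. They view strategy profiles as infinite trees, build a tree automaton that recognizes all $W$-NEs, and prove the existence problem PSPACE-complete. Their algorithm is polynomial when the number of agents is fixed. Later work treats verification and more succinct goals [18].

Here we consider a planner whose system is already running and who cannot install a new profile. The planner can only suggest a new strategy to one agent at a time, and the agent accepts only if it gains. Can the planner lead the system to a $W$-NE? If the agents revise their strategies without guidance, must they ever settle? The automaton of [17] discards every node of the strategy tree that no single deviator can reach, since such nodes do not affect the equilibrium condition. Under repeated revision these nodes do matter. What one agent writes there can be read many revisions later, so they act as a memory.

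Improvement paths and their termination are classical notions [15, 19]. For succinct finite games with many players, questions about them are PSPACE-complete, by reductions in which best responses simulate a machine [6, 14]. Convergence under asynchrony is undecidable in general [5]. For sequential games, termination has been proved for restricted revision rules [3, 12, 13]. The work closest to ours is that of Brihaye et al. [4], who use simulations and graph minors to give termination criteria for local revision rules in turn-based graph games. We know of no earlier decision procedure for unrestricted revision of history-dependent strategies in concurrent games of unbounded duration.

Our main result is that reachability of a $W$-NE from a finite-state profile, acyclicity, and termination are decidable, and are EXPSPACE-complete for every fixed number $k\ge12$ of agents. For the upper bound, we assign a finite type to each profile and show that two profiles of the same type embed in a common third. This use of amalgamation follows Bojańczyk, Segoufin and Toruńczyk [1]. Our termination criterion adapts the self-covering argument for well-structured systems [7]. Finally, Kruskal's theorem gives a bound on the length of shortest improvement paths that does not depend on the goals. It follows that weak acyclicity is decidable, and that reachability and acyclicity take polynomial time when the agents and their action sets are fixed.

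## 2 Background

### 2.1 Automata Theory

Trees have directions in a finite alphabet $\Sigma$, so their nodes are words in $\Sigma^*$. A *stretch* is a map $\varphi$ on nodes such that $\varphi(u)\beta$ is a prefix of $\varphi(u\beta)$ for every node $u\beta$. Thus $\varphi(u)$ arises from $u$ by inserting letters. A stretch preserves the prefix order and extends to infinite words. Two incomparable words first differ in the same pair of letters as their images.

We use the following form of weak tree automata.

**Definition 2.1 (Layered Automaton).** A tree automaton has finitely many states, an initial state $x_0$, and *rules* $(x,\lambda,f)$. Here $x$ is the source state, $\lambda$ is a label from a finite alphabet, and $f$ maps $\Sigma$ to states.

The automaton is *layered*, with height $h$ and width $b$, if its states are partitioned into layers of size at most $b$, each with a rank in $\{0,\dots,h\}$, such that every $f(\beta)$ lies in the layer of $x$ or in a layer of smaller rank. Some layers are marked *transient*.

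A *run* $r$ from $x$ assigns a rule to every node. The rule at the root has source $x$, and if $r(u)=(y,\lambda,f)$ then $r(u\beta)$ has source $f(\beta)$. Every branch eventually stays in one layer. The run is *accepting* if no branch stays forever in a transient layer. The automaton accepts the trees of labels of its accepting runs from $x_0$.

Layered automata are closed under products. Ranks add, widths multiply, and a product layer is transient if one of its factors is.

We also use two published results.

**Kruskal's Theorem** [11]. *Consider finite trees in which every internal node has one child for each letter of $\Sigma$ and every leaf has a label from a fixed finite set. In any infinite sequence of such trees, some tree has a stretch into a later one that maps leaves to leaves with the same label.*

**Rabin's Theorem** [16]. *Monadic second-order logic (MSO) over the tree $\Sigma^*$ is decidable.*

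### 2.2 Concurrent Games and iBGs

We use the model of [17]. An iBG has agents $\Omega=\{0,\dots,k-1\}$, finite action sets $\Sigma_a$, and joint actions $\Sigma=\prod_a\Sigma_a$. Agent $a$ has a goal DFA $A^a$ over $\Sigma$, given by its full transition table. It *wins* on a trace in $\Sigma^\omega$ if $A^a$ accepts some prefix of the trace.

We make all accepting states absorbing and form the product of the goal DFAs. We write $q(u)$ for its state after reading $u$, and $\mathrm{won}(q)$ for the set of agents whose component of $q$ is accepting.

**Definition 2.2 (Strategy Profile).** A strategy of agent $a$ is a function $\pi_a:\Sigma^*\to\Sigma_a$. A *profile* is thus a tree $\pi:\Sigma^*\to\Sigma$. Its *primary trace* $t_\pi$ is obtained by always playing the letter that $\pi$ prescribes, and $W_\pi$ is the set of agents that win on $t_\pi$.

For letters $\alpha,\beta$, let $D(\alpha,\beta)=\{a:\alpha_a\ne\beta_a\}$. We write $\alpha[-S]$ for $\alpha$ with the components in $S$ removed. For a finite or infinite word $u=\beta_0\beta_1\cdots$, let
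$$Z_\pi(u)=\bigcup_i D\big(\pi(\beta_0\cdots\beta_{i-1}),\beta_i\big).$$
These are the agents that must deviate from $\pi$ to produce $u$. Whether $a\in Z_\pi(u)$ depends only on $\pi_a$.

A set of words is *$a$-coherent* if, wherever two of its words first differ, the two letters have the same $a$-component. This holds iff there is a strategy $\pi_a$ with $a\notin Z_\pi(u)$ for every word $u$ in the set.

### 2.3 Improvement Paths

**Definition 2.3 (Improvement Step).** We write $\pi\to\pi'$ if there is an agent $j\in W_{\pi'}\setminus W_\pi$, the *mover*, such that $\pi$ and $\pi'$ differ only in the strategy of $j$. An *improvement path* is a sequence of such steps. We write $\to^+$ for the transitive closure and $\to^*$ for the reflexive transitive closure.

Since payoffs are binary, every improvement is a best response. A *Nash equilibrium* is a profile $\pi$ with no outgoing step, and it is a $W$-NE if $W_\pi=W$. We study three problems for a given iBG.

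1. **Reachability.** Given $W$ and a profile $\sigma$ computed by a finite Moore machine, is there a $W$-NE $\sigma'$ with $\sigma\to^*\sigma'$?
2. **Acyclicity.** Is there no profile $\pi$ with $\pi\to^+\pi$?
3. **Termination.** Is every improvement path finite?

The last two problems differ. Let two agents choose between waiting and stopping, and let an agent win if the other stops strictly first. Every improvement after the first postpones the first stop, so there is no cycle. But the agents can take turns postponing forever.

Improvement paths can be described by their primary traces. Given movers $j_1,\dots,j_m$, an *$a$-epoch* is a maximal interval of $\{0,\dots,m\}$ such that $j_i\neq a$ for all its indices $i$ other than the first.

**Lemma 2.4.** *There is an improvement path from $\sigma$ to $\sigma'$ with movers $j_1,\dots,j_m$ and primary traces $t_0,\dots,t_m$ iff:*

1. *each $j_i$ wins on $t_i$ and not on $t_{i-1}$;*
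2. *for each agent $a$ and each $a$-epoch $I$, the set $\{t_i:i\in I\}$ is $a$-coherent;*
3. *$Z_\sigma(t_i)\subseteq\{j_1,\dots,j_i\}$ and $Z_{\sigma'}(t_i)\subseteq\{j_{i+1},\dots,j_m\}$ for all $i$;*
4. *$\sigma_a=\sigma'_a$ for every agent $a$ that never moves.*

*Proof.* ($\rightarrow$) An agent's strategy is constant during each of its epochs. It is $\sigma_a$ in the first epoch and $\sigma'_a$ in the last. The four conditions follow.

($\leftarrow$) Let $a$ use $\sigma_a$ in its first epoch and $\sigma'_a$ in its last. By (4), this is unambiguous when the two epochs coincide. In every other epoch, let $a$ use a strategy that follows all the traces of that epoch, which exists by (2). Together with (3), this makes $t_i$ the primary trace of the $i$-th profile. By (1), every step is an improvement. ∎

## 3 Tree Automata Framework

In this section we reduce sequences of unilateral changes to walks in a finite graph. We work over an arbitrary layered automaton, which will later track the goals and constrain the two ends of the path.

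A *frame* is a layered automaton from which we have deleted all states that have no accepting run, along with the rules that mention them. Its *components* are the strongly connected components of the graph with edges $x\to f(\beta)$. Each component lies in one layer. A letter $\beta$ is *inner* for a rule $(x,\lambda,f)$ if $f(\beta)$ is in the component of $x$.

A *configuration* from $x$ is a pair $c=(r,\pi)$ of an accepting run from $x$ and a profile. We write $c|_u$ for its subtree at $u$. The *value* of $c$ is the component in which $r$ eventually stays along $t_\pi$.

### 3.1 Embeddings of Strategy Trees

**Definition 3.1 (Embedding).** Let $S\subseteq\Omega$, and let $c=(r,\pi)$ and $c'=(r',\pi')$ be configurations from the same state. An *$S$-embedding* of $c$ in $c'$ is a stretch $\varphi$ such that, for all $u$,
$$r'(\varphi(u))=r(u)\qquad\text{and}\qquad Z_{\pi'}(\varphi(u))\subseteq Z_\pi(u)\cup S.$$
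We write $c\preceq_S c'$ if one exists, and we omit $S$ when it is empty.

Intuitively, $c'$ is $c$ with loops inserted, and the agents outside $S$ follow these loops. Embeddings compose, so $\preceq$ is transitive.

**Lemma 3.2 (Simulation).** *Let $\varphi$ be an $\emptyset$-embedding of $(r,\pi)$ in $(r',\pi')$.*

1. *The two configurations have the same value.*
2. *If $\mu$ differs from $\pi$ only for agent $j$, then $\varphi$ embeds $(r,\mu)$ in $(r',\mu')$ for some $\mu'$ that differs from $\pi'$ only for agent $j$.*

*Proof.* (1) The prefixes of $t_\pi$ are the nodes $u$ with $Z_\pi(u)=\emptyset$. Their images are arbitrarily long prefixes of $t_{\pi'}$ and carry the same rules.

(2) The set $\{u:j\notin Z_\mu(u)\}$ is $j$-coherent, and hence so is its image under $\varphi$. Let $\mu'_j$ follow all words in the image. The embedding condition for the other agents is unaffected. ∎

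### 3.2 Types

A component $C$ is *$S$-branching* if some rule with source in $C$ has inner letters $\beta\ne\beta'$ with $D(\beta,\beta')\subseteq S$.

Let $c=(r,\pi)$ start in $C$, and suppose that $C$ is not $S$-branching. Then each node $u$ with state in $C$ has at most one inner letter $\beta$ with $D(\pi(u),\beta)\subseteq S$, which we call its *spine letter*. Following spine letters from the root gives the *spine*. It consists of exactly the nodes $u$ with state in $C$ and $Z_\pi(u)\subseteq S$. If the spine is finite, its last node is the *pivot*.

**Definition 3.3 (Type).** For a configuration $c=(r,\pi)$ starting in $C$, we define $\mathrm{type}_S(c)$ as follows.

1. If $C$ is $S$-branching, it is $\top$.
2. Otherwise, if the spine is infinite, it is $\infty$.
3. Otherwise, let $v$ be the pivot and let $S_\beta=S\cup D(\pi(v),\beta)$. The type is the triple
$$\Big(r(v),\ \pi(v)[-S],\ \big(\mathrm{type}_{S_\beta}(c|_{v\beta})\big)_{\beta\in\Sigma}\Big).$$

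The set $S_\beta$ is determined by $S$, $\beta$ and $\pi(v)[-S]$. Since the pivot has no spine letter, each $\beta$ either leaves $C$ or gives $S_\beta\supsetneq S$. The recursion therefore has depth at most $(h+1)b+k$, and there are finitely many types.

For a fixed starting state, $\mathrm{type}_\emptyset(c)$ determines the value of $c$. Indeed, this type is never $\top$. If it is $\infty$, the value is $C$. If it is a triple, the value is that of the child $\beta=\pi(v)$, for which $S_\beta=\emptyset$.

Intuitively, $S$ contains the agents that must revise their strategies before a subtree can be played, so their present choices in that subtree do not matter.

**Lemma 3.4.** *If $c\preceq_S c'$, then $\mathrm{type}_S(c)=\mathrm{type}_S(c')$.*

*Proof.* We use induction on the depth of $\mathrm{type}_S(c)$. The case $\top$ depends only on the starting state. Otherwise, the embedding $\varphi$ maps the spine of $c$ into the spine of $c'$, which settles the case $\infty$.

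Let $v$ be the pivot of $c$. The embedding condition at $v\pi(v)$ gives $\pi'(\varphi(v))[-S]=\pi(v)[-S]$. The rules at $v$ and $\varphi(v)$ also agree, so $\varphi(v)$ is the pivot of $c'$. For each $\beta$, the equation $\varphi(v\beta u)=\varphi(v)\beta\,\varphi_\beta(u)$ defines an $S_\beta$-embedding $\varphi_\beta$ of $c|_{v\beta}$ in $c'|_{\varphi(v)\beta}$. By induction, these children have the same type. ∎

**Lemma 3.5 (Amalgamation).** *If $c$ and $c'$ start in the same state $x$ and have the same $S$-type, then there is a configuration $e$ with $c\preceq_S e$ and $c'\preceq_S e$.*

*Proof.* Let $C$ be the component of $x$. Any two states of $C$ can be joined by a *connector*. This is a finite path of rules and inner letters, along which the profile prescribes the next letter of the path. Arbitrary configurations are attached at all other children, which is possible because every state of a frame has an accepting run. We use induction on the common type.

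*Type $\top$.* Take a rule with source in $C$ and inner letters $\beta\ne\beta'$ such that $D(\beta,\beta')\subseteq S$. Start $e$ with a connector from $x$ to a node that carries this rule and prescribes $\beta$. At the children $\beta$ and $\beta'$, attach connectors back to $x$, followed by $c$ and $c'$ respectively. Only agents in $S$ deviate on the way to either copy.

*Type $\infty$.* Let $u_0,u_1,\dots$ and $u'_0,u'_1,\dots$ be the two spines. Build a path through copies of $u_0,u'_0,u_1,u'_1,\dots$, in this order. Each copy keeps the rule, the prescribed letter and the side subtrees of its original. The path leaves it by its spine letter and takes a connector to the next copy. Only agents in $S$ deviate along this path, so mapping nodes to their copies gives both embeddings. The path stays in $C$, whose layer is not transient because the spine of $c$ stays there.

*Triples.* Let $v$ and $v'$ be the pivots. Start with $c$, and replace its subtree at $v$ by a connector $p$ back to $x$, followed by $c'$. The node $vpv'$ carries the common pivot rule, and its prescribed letter agrees with those of both pivots outside $S$. Replace the subtree at each $vpv'\beta$ by a configuration in which both $c|_{v\beta}$ and $c'|_{v'\beta}$ have $S_\beta$-embeddings. It exists by induction.

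To embed $c$, fix the nodes that do not extend $v$, send $v$ to $vpv'$, and use the inductive embeddings below it. To embed $c'$, prefix $vp$ to the nodes that do not properly extend $v'$, and use the inductive embeddings below $v'$. The deviation conditions hold because
$$S_\beta=S\cup Z_\pi(v\beta)=S\cup Z_{\pi'}(v'\beta).$$

In all three cases, every branch other than the new infinite spine eventually lies in an accepting run. Hence the run of $e$ is accepting. ∎

The *type graph* of a frame has as vertices the $\emptyset$-types of configurations from $x_0$. It has a *$j$-edge* from $\tau$ to $\tau'$ if there are configurations $(r,\pi)$ and $(r,\pi')$ of these types whose profiles differ at most for agent $j$.

**Theorem 3.6.** *For every walk $\tau_0,j_1,\tau_1,\dots,j_m,\tau_m$ in the type graph, there are an accepting run $r$ from $x_0$ and profiles $\pi^0,\dots,\pi^m$ such that $(r,\pi^i)$ has type $\tau_i$, and $\pi^{i-1}$ and $\pi^i$ differ at most for $j_i$.*

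*Proof.* We use induction on $m$, the case $m=0$ being immediate. Realize the first $m-1$ edges by $r,\pi^0,\dots,\pi^{m-1}$, and the last edge by $(r',\mu)$ and $(r',\mu')$. By Lemma 3.5, both $(r,\pi^{m-1})$ and $(r',\mu)$ embed in some $(r^*,\pi^*)$.

Starting from $\pi^*$, apply Lemma 3.2(2) to transfer $\pi^{m-2},\dots,\pi^0$ successively to $r^*$. Starting again from $\pi^*$, transfer $\mu'$. By Lemma 3.4, all types are preserved. ∎

## 4 Algorithmic Framework

We first use the type graph to find a finite improvement path whose two ends satisfy a given constraint. We then show that an infinite path exists iff there is a finite path with suitably constrained ends.

### 4.1 Paths with Constrained Ends

Let $\mathcal C$ be a layered automaton with labels in $\Sigma\times\Sigma$, so that it accepts pairs $(\sigma,\sigma')$ of profiles. For nonempty $M\subseteq\Omega$, we construct a frame $\mathcal B_M$ as follows.

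1. It runs $\mathcal C$, allowing only labels $(\alpha,\alpha')$ with $D(\alpha,\alpha')\subseteq M$.
2. At node $u$, it also records $q(u)$, $Z_\sigma(u)$ and $Z_{\sigma'}(u)$.
3. The layer of a state is determined by the layer of its $\mathcal C$-state.

The sets $\mathrm{won}(q(u))$, $Z_\sigma(u)$ and $Z_{\sigma'}(u)$ only grow, so they are constant on components. The type $\tau$ of a configuration $(r,\pi)$ therefore determines
$$W(\tau)=W_\pi,\qquad Y(\tau)=Z_\sigma(t_\pi),\qquad Y'(\tau)=Z_{\sigma'}(t_\pi),$$
where $(\sigma,\sigma')$ is the pair that labels $r$. A walk $\tau_0,j_1,\dots,j_m,\tau_m$ is *valid* if $\{j_1,\dots,j_m\}=M$ and, for all applicable $i$,
$$j_i\in W(\tau_i)\setminus W(\tau_{i-1}),\qquad Y(\tau_i)\subseteq\{j_1,\dots,j_i\},\qquad Y'(\tau_i)\subseteq\{j_{i+1},\dots,j_m\}.$$

**Theorem 4.1.** *The automaton $\mathcal C$ accepts a pair with $\sigma\to^+\sigma'$ iff, for some nonempty $M$, the type graph of $\mathcal B_M$ has a valid walk.*

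*Proof.* ($\rightarrow$) Let $\pi^0,\dots,\pi^m$ be the path, let $M$ be its set of movers, and let $r$ be an accepting run of $\mathcal B_M$ on $(\sigma,\sigma')$. By Lemma 2.4, the types of the configurations $(r,\pi^i)$ form a valid walk.

($\leftarrow$) Realize the walk by Theorem 3.6. The run $r$ is labeled by a pair $(\sigma,\sigma')$ that $\mathcal C$ accepts and whose profiles agree outside $M$. This gives condition (4) of Lemma 2.4. The traces $t_{\pi^i}$ satisfy (1) and (3) by validity. They satisfy (2) because each agent's strategy is constant during each of its epochs. ∎

For Acyclicity, we take the one-state automaton $\mathcal C$ that checks $\sigma=\sigma'$.

For Reachability, $\mathcal C$ runs the given Moore machine to check $\sigma$, and checks that $\sigma'$ is a $W$-NE. The second check is a layered version of the automaton $T_W$ of [17]. It records $q=q(u)$ and $Z=Z_{\sigma'}(u)$, with one layer for each pair $(\mathrm{won}(q),Z)$. A state has no rule if $Z\subseteq\{j\}$ for some $j\in\mathrm{won}(q)\setminus W$. A layer is transient if $Z=\emptyset$ and $\mathrm{won}(q)\ne W$. The path of length zero is handled by a separate emptiness test, restricted to labels $(\alpha,\alpha)$.

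### 4.2 Infinite Paths

In this subsection the frame is the product DFA, with one rule per state and a single layer, which is not transient. Runs are unique, so we identify configurations with profiles. The value of $\pi$ determines $W_\pi$.

A *front* $U$ is a finite set of pairwise incomparable nodes that meets every branch. Given $\pi$ and $U$, run the recursion of Definition 3.3 on $\pi|_u$ with $S=Z_\pi(u)$, for each $u\in U$. Each of the finitely many calls gives a *piece* of $\pi$, rooted at the node where the call is made. A call that returns $\top$ gives a *$\top$-piece*, consisting of the whole subtree. Any other call gives its spine. The set $S$ of a piece equals $Z_\pi(w)$ at its root $w$, and at every node $w$ of its spine. The *pivots of $\pi$* are the pivots of its pieces.

**Definition 4.2 (Pump).** A pair $(\pi,\pi')$ is a *pump* if there is a front $U$ such that:

- (P1) $\pi$ and $\pi'$ agree on all proper prefixes of nodes in $U$;
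- (P2) $\mathrm{type}_S(\pi|_u)=\mathrm{type}_S(\pi'|_u)$ for each $u\in U$, where $S=Z_\pi(u)=Z_{\pi'}(u)$;
- (P3) no pivot of $\pi'$ is a prefix of a pivot of $\pi$.

Intuitively, $\pi'$ has the same shape as $\pi$, and its finite spines can be lengthened without lengthening those of $\pi$.

**Theorem 4.3.** *There is an infinite improvement path iff $\pi\to^+\pi'$ for some pump $(\pi,\pi')$.*

*Proof.* ($\rightarrow$) By compactness, some subsequence of the path converges pointwise to a profile $\pi^\infty$. Put $S_u=Z_{\pi^\infty}(u)$, and call $u$ *loose* if $\mathrm{type}_{S_u}(\pi^\infty|_u)$ is $\top$ or $\infty$. Along any branch, both $S_u$ and the component of $q(u)$ are eventually constant, and from then on all nodes are loose. By König's lemma, the minimal loose nodes form a front $U$.

Pass to a further subsequence whose members agree with $\pi^\infty$ on the proper prefixes of $U$ and, for each $u\in U$, have the same $S_u$-type at $u$ as one another. Any two members satisfy (P1) and (P2).

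If the common type at $u$ is a triple, then the component of $q(u)$ is not $S_u$-branching, so $\pi^\infty$ has an infinite spine from $u$. By convergence, the lengths of the members' spines from $u$ tend to infinity. Let $\pi$ be the first member. For a sufficiently late member $\pi'$, all pivots of $\pi'$ are deeper than all pivots of $\pi$, which gives (P3).

($\leftarrow$) We construct profiles with $\hat\pi\to^+\hat\pi'$ and $\hat\pi\preceq\hat\pi'$. This suffices. By Lemma 3.2, every profile $\mu\succeq\hat\pi$ then has a nonempty improvement path to some $\mu'\succeq\hat\pi'\succeq\hat\pi$, and we can repeat forever.

*Step 1: inserting loops.* Let $K\ge1$ bound the lengths of the finite spines of $\pi$. For a state $q$, take a closed walk from $q$ that uses every transition inside its component, and let $\ell_q$ be the word that repeats this walk $K$ times. If there is no such transition, $\ell_q$ is empty.

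Call a node $w$ *elastic* if it has a prefix in $U$ and is not a prefix of a pivot of $\pi$. Let $L(w)=\ell_{q(w)}$ if $w$ is elastic, and let $L(w)$ be empty otherwise. Define a stretch by
$$\varphi(\varepsilon)=L(\varepsilon),\qquad \varphi(w\beta)=\varphi(w)\,\beta\,L(w\beta).$$
Put $\hat\pi(\varphi(w))=\pi(w)$ and $\hat\pi'(\varphi(w))=\pi'(w)$. The other prefixes of images are *loop nodes*, at which both profiles prescribe the next letter of the inserted word. All remaining nodes are *free*. At each free node, the two profiles will prescribe a common letter, chosen below.

Whatever these letters are, $\hat\pi\to^+\hat\pi'$. To see this, take a path from $\pi$ to $\pi'$ and apply Lemma 2.4 to the images of its traces. The stretch preserves winners, first differences and the sets $Z$. Moreover, $\pi_a=\pi'_a$ implies $\hat\pi_a=\hat\pi'_a$.

*Step 2: the new pieces.* As in the proof of Lemma 3.4, the pieces of $\hat\pi$ and $\hat\pi'$ with respect to $U$ are the stretched pieces of $\pi$ and $\pi'$. Their roots and spines do not depend on the letters at free nodes. By (P2), the pieces of $\hat\pi$ and $\hat\pi'$ correspond one to one, with the same kind, the same set $S$ and the same state at the root.

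The finite spines of $\pi$ contain no elastic node, so they are unchanged. By (P3), all pivots of $\pi'$ and their children are elastic. So are all nodes of $U$ of type $\top$, and all sufficiently deep nodes. Consequently, in $\hat\pi'$, every finite spine contains an inserted word $\ell_q$, every infinite spine contains infinitely many, and every $\top$-piece begins with one.

*Step 3: the embedding.* We define a state-preserving stretch $\psi$. It fixes the proper prefixes of $U$ and treats each piece of $\hat\pi$ as follows.

- *Spines.* Send the pivot, if there is one, to the pivot of the corresponding spine of $\hat\pi'$. Send the other nodes, in order, to loop nodes of that spine with the same state and the same spine letter. This is possible by Step 2 and the choice of $\ell_q$. For such a node $w$, each letter $\gamma$ other than its spine letter, and each word $z$, put
$$\psi(w\gamma z)=\psi(w)\gamma z.\tag{1}$$

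- *$\top$-pieces.* Let $w$ be the root and $S$ the set of the piece. The corresponding piece begins with a word $\ell_q$. Since the component is $S$-branching, this word leaves some loop node $y$ by a letter $\beta$ for which another inner letter $\beta'$ satisfies $D(\beta,\beta')\subseteq S$. Choose a word $p$ leading from $q(y\beta')$ to $q(w)$, and let both profiles follow $p$ from the free node $y\beta'$. For each word $z$, put
$$\psi(wz)=y\beta'pz.\tag{2}$$

Call a node *copied* if its image is given by (1) or (2). The images of copied nodes are distinct free nodes that have not yet received a letter. For each copied $w$, we give $\psi(w)$ the letter $\hat\pi(w)$. If $\psi(w)=w$, any letter meets this requirement. Otherwise, $w$ is shorter than $\psi(w)$. The letters can therefore be assigned by induction on length, with arbitrary letters at all other free nodes.

It remains to check that $Z_{\hat\pi'}(\psi(w))\subseteq Z_{\hat\pi}(w)$. If $w$ is copied or is a proper prefix of a node in $U$, then $\hat\pi'(\psi(w))=\hat\pi(w)$. If $w$ is on a spine, these two letters agree outside $S=Z_{\hat\pi}(w)$. The map $\psi$ inserts letters just before $\psi(w)$ only when $w$ is on a spine or is the root of a $\top$-piece, and those letters agree with $\hat\pi'$ outside $Z_{\hat\pi}(w)$. The inclusion follows by induction on $|w|$. Thus $\hat\pi\preceq\hat\pi'$. ∎

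### 4.3 Shortest Improvement Paths

The preceding constructions are free to change the ends of a path. We now keep the ends fixed.

**Theorem 4.4.** *For any finite action sets $\Sigma_0,\dots,\Sigma_{k-1}$ there is a number $m^*$ with the following property. In every game with these action sets, even with arbitrary sets of traces as goals, if $\sigma\to^+\sigma'$ then there is a nonempty improvement path from $\sigma$ to $\sigma'$ of length at most $m^*$.*

*Proof.* Suppose not. Then there is an infinite sequence of games and pairs of profiles whose shortest nonempty paths have strictly increasing lengths. We may assume that all these paths have the same set of movers.

For each path, from $\sigma$ to $\sigma'$ say, cut $\Sigma^*$ at a depth where its distinct primary traces have separated. Label the leaf on a primary trace $t$ by the winners on $t$, together with $Z_\sigma(t)$ and $Z_{\sigma'}(t)$. Give all other leaves a blank label.

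By Kruskal's Theorem, the tree of some path has a label-preserving stretch into the tree of a later path. This maps the traces $t_0,\dots,t_m$ of the earlier path to traces $\tilde t_0,\dots,\tilde t_m$ of the later one. Apply Lemma 2.4 in the later game, using the ends of the later path, the traces $\tilde t_i$, and the movers of the earlier path. The labels give (1) and (3), preservation of first differences gives (2), and the common set of movers gives (4). So the later path was not shortest, a contradiction. ∎

A game is *weakly acyclic* if some Nash equilibrium can be reached from every profile.

**Corollary 4.5.** *Given an iBG with DFA goals, one can compute an MSO formula that defines $\to^+$. In particular, weak acyclicity is decidable.*

*Proof.* A profile is a finite tuple of sets of nodes, and $\to$ is MSO-definable. So is the relation $R_m$ of being joined by a path of length between $1$ and $m$. Using Rabin's Theorem, search for an $m$ with $R_{m+1}=R_m$. The search ends by Theorem 4.4. Every longer path can then be shortened, so $R_m$ is $\to^+$. Weak acyclicity is now an MSO sentence. ∎

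## 5 Complexity and Algorithms

### 5.1 Complexity

Fix the number $k$ of agents. Call a layered automaton *moderate* if, in terms of the input size, its height and width are polynomial, its states and labels have at most exponential length, and its rules, layers, ranks and transient marks can be recognized in exponential space.

**Emptiness.** For a moderate automaton, we can decide in exponential space whether a state has an accepting run. Given the answers for smaller ranks, the states of a layer that have accepting runs form a fixed point of the operator that asks for a rule all of whose successors have accepting runs. It is the least fixed point if the layer is transient, by König's lemma, and the greatest otherwise. We compute it by enumerating rules and recursing on successors of smaller rank. The recursion has polynomial depth, and each level stores one rule and polynomially many states.

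Within the same space we can therefore recognize the rules of the associated frame, compute the component of a state, and test whether it is $S$-branching. A type over this frame is a tree of polynomial depth and degree $|\Sigma|$, so it has at most exponential length.

**Checking a type.** A *checker* runs alongside a frame and reads a profile. Its state is either *off*, in which it accepts everything, or a pair $(S,\tau)$. In state $(S,\tau)$, it requires that the current component be $S$-branching iff $\tau=\top$, and proceeds as follows.

1. If $\tau=\top$, it turns off in all directions.
2. If $\tau\neq\top$ and the node has a spine letter, it keeps its state in that direction and turns off in the others.
3. Otherwise, $\tau$ must be a triple that matches the current rule and prescribed letter. In each direction $\beta$, the checker passes to $(S_\beta,\tau_\beta)$, where $\tau_\beta$ is the corresponding child type.

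Each checker state is its own layer, ranked by the depth of $\tau$, with *off* ranked lowest. A state is transient iff $\tau$ is a triple. Started in $(S,\tau)$, the checker accepts exactly the configurations of $S$-type $\tau$. Testing an edge of the type graph is thus an emptiness test for the product of the frame with two checkers, and this product is moderate.

**Recognizing pumps.** The automaton for pumps starts in a transient layer, where it reads labels $(\alpha,\alpha)$ and records $q(u)$ and $S=Z_\pi(u)$. At any node, it may instead guess a type $\tau$ and start two checkers in state $(S,\tau)$, one for $\pi$ and one for $\pi'$. In an accepting run, the nodes where it does so form a front. To enforce (P3), it forbids the second checker to use case 3 at a node where the first checker holds a triple. This automaton is moderate.

**Theorem 5.1.** *Reachability, Acyclicity and Termination are in EXPSPACE for every fixed number of agents, and in 2EXPSPACE in general. If the agents and their action sets are fixed, Reachability and Acyclicity are in P.*

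*Proof.* By Sections 4.1 and 4.2, each problem or its complement reduces to the question in Theorem 4.1. For fixed $k$, the automaton $\mathcal C$ is moderate, and hence so is $\mathcal B_M$. We guess $M$ and then guess a valid walk one edge at a time. We store only the current type, the set of past movers, and the set of agents that still have to move because they occurred in some $Y'(\tau_i)$. Savitch's theorem gives the EXPSPACE bound.

If $k$ is part of the input, heights and widths are at most exponential. States and types then have at most doubly exponential length, and the same algorithm runs in 2EXPSPACE.

If the action sets are fixed, Theorem 4.4 leaves constantly many sequences $j_1,\dots,j_m$ of movers. For each, build an automaton that reads $(\pi^0,\dots,\pi^m)$, checks that $\pi^{i-1}$ and $\pi^i$ differ only for $j_i$, and runs $\mathcal C$ on $(\pi^0,\pi^m)$. It records $q(u)$ and all sets $Z_{\pi^i}(u)$, and its layers are refined by these sets and by $\mathrm{won}(q(u))$. It has no rule where $Z_{\pi^{i-1}}(u)=\emptyset$ and $j_i$ has won. It is also transient where $Z_{\pi^i}(u)=\emptyset$ and $j_i$ has not yet won. This automaton has polynomially many rules, so its fixed points can be computed in polynomial time in order of rank. ∎

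### 5.2 EXPSPACE Lower Bound

We first describe a machine that uses strategies as memory, and then force improving agents to run it. Every action set below contains $0$. In each round some agents are *active*, and all others must play $0$. Any letter not explicitly allowed leads to a *dead* terminal state.

A *store* is a DFA over the joint actions of some agents, called *workers*. It is acyclic apart from its absorbing terminal states. Each terminal other than the dead one has a *color*. The color of a profile is that of the terminal reached by its primary trace.

A *program* is a finite directed graph with a start vertex. An *execution* walks through the program while maintaining a profile of the workers. Each vertex carries one of three instructions.

- $\mathrm{move}(j)$ replaces the strategy of worker $j$ by an arbitrary strategy.
- $\mathrm{test}(\gamma)$ keeps the profile, and can be passed only if the profile has color $\gamma$.
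- $\mathrm{halt}$ has no successor.

A store together with a program is *positive* if, from the start vertex and the all-$0$ profile, there are both an execution that reaches halt and an infinite execution. It is *negative* if no execution from the start vertex reaches halt, and there is no infinite execution from any vertex and profile.

**Lemma 5.2.** *Let $L\in\mathrm{EXPSPACE}$. From an input word, one can compute in polynomial time a store with four workers and a program that are positive if the word is in $L$ and negative otherwise.*

*Proof.* Take a deterministic Turing machine for $L$ that uses at most $2^n$ cells and fewer than $2^{2^n}$ steps, where $n$ is polynomial in the input length. A *row* is a word of length $2^n$ with two tracks, holding a configuration and a binary counter. One row *follows* another if its first track is obtained by the machine's local transition rule and its counter is larger by one, without overflow.

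Polynomial-size finite automata, reading two rows in parallel, can check that one follows the other, that a row is initial with counter zero, or that a row is accepting. There is no infinite chain of successive rows. A chain leads from the initial row to an accepting row iff the input is in $L$.

*The store.* In rounds $1,\dots,n$, workers $\mathsf P$ and $\mathsf P'$ play bits. The pairs $(0,0)$ and $(1,1)$ append $0$ and $1$ to an address. The pair $(1,0)$ in round $n-i$ ends the play with color $\mathrm{fork}_i$. After a full address $x\in\{0,1\}^n$, workers $\mathsf A$ and $\mathsf B$ play row symbols $a$ and $b$. The play then ends with the *cell color* $(z,o,a,b)$, where $z$ and $o$ count the trailing zeros and trailing ones of $x$. This DFA has polynomial size. The strategies of $\mathsf A$ and $\mathsf B$ each hold a row, indexed by addresses.

*Advancing.* Suppose that the play reaches the cell with address $u01^i$. Consider the instructions
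$$\mathrm{move}(\mathsf P),\quad \mathrm{test}(\mathrm{fork}_i),\quad \mathrm{move}(\mathsf P'),\quad \mathrm{test}(\text{a cell color with }z=i),$$
where the program branches over the possible colors in the last test. Since $\mathsf P'$ is unchanged by the first move, the first test forces $\mathsf P$ to follow $u$ and then play $1$. Since $\mathsf P$ is unchanged by the second move, the new address begins with $u1$. The last test forces it to be $u10^i$. So these instructions can increase the address by one and cannot lead to any other address.

*Scanning.* A *scan* moves $\mathsf P$ and $\mathsf P'$ and tests for a cell with $z=n$. It then advances, taking $i$ to be the value $o$ of the last cell tested, until $o=n$. Meanwhile, the program simulates one of the finite automata on the pairs $(a,b)$, and it continues after the scan only if that automaton accepts. A scan is finite even if it is entered in the middle, because the address increases at each advance after the first cell test.

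*The program.* It starts by moving $\mathsf A$ and scanning to check that $\mathsf A$ holds the initial row. This row is now *current*. The program then repeatedly chooses between two options.

1. Move whichever of $\mathsf A,\mathsf B$ does not hold the current row, scan to check that its row follows the current one, and make its row current.
2. Scan to check that the current row is accepting, and then go to halt or to the start.

If the input is in $L$, the program can halt and can also restart forever. Otherwise, it can neither halt nor restart once it has passed the start. Option 1 cannot be repeated forever, so in that case every execution is finite. ∎

**Lemma 5.3.** *Lemma 5.2 also holds with six workers and only the colors $0,1,2$.*

*Proof.* Number the old colors $1,\dots,g$. Replace each terminal of color $\gamma$ by one more round, in which new workers $\mathsf X$ and $\mathsf Y$ play numbers $x,y\in\{0,\dots,g+1\}$. We require $x-y\in\{0,1\}$ and $x+y\le2\gamma+1$. The *position* $p=x+y$ has color $2$ if $p\in\{0,2\gamma+1\}$, and color $p\bmod 2$ otherwise. On its own, $\mathsf X$ can move only between positions $2i$ and $2i+1$, and $\mathsf Y$ only between $2i+1$ and $2i+2$.

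Replace each $\mathrm{test}(\gamma')$ by the following sequence.

1. $\mathrm{move}(\mathsf X),\ \mathrm{move}(\mathsf Y),\ \mathrm{test}(2)$.
2. Repeat $\gamma'$ times: $\mathrm{move}(\mathsf X),\ \mathrm{test}(1),\ \mathrm{move}(\mathsf Y),\ \mathrm{test}(0)$.
3. $\mathrm{move}(\mathsf X),\ \mathrm{test}(2)$.

The new workers cannot change the earlier rounds without making the play dead. After line 1 the position must be $0$, since from $2\gamma+1$ the next test would fail. Every later move must then increase the position by one. Hence the sequence can be passed iff the old color $\gamma$ equals $\gamma'$. The new executions therefore correspond to the old ones, apart from a finite initial part. ∎

We now turn this store and program into an iBG $G$. Its twelve agents are the six workers, three *witnesses* $\mathsf g_0,\mathsf g_1,\mathsf g_2$, and the agents $\mathsf{switch}$, $\mathsf{lead}$ and $\mathsf{follow}$.

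The *executor* of $\mathrm{move}(j)$ is $j$, and the executor of $\mathrm{test}(\gamma)$ is $\mathsf g_\gamma$. We expand the program so that each vertex $p$ also carries a vector $z(p)$ of nine bits, one for each worker and witness. For $p$ other than a halt vertex, let $z^+(p)$ be $z(p)$ with the executor's bit flipped. Every successor $p'$ of $p$ has $z(p')=z^+(p)$. The start vertex is named $0$ and carries the zero vector.

In the first round of $G$, $\mathsf{switch}$ chooses the *control branch* by playing $0$, or the *store branch* by playing $1$. At the dead terminal everyone loses. At every other terminal, everyone wins except the loser named below.

**Control branch.** There is one more round. In it, $\mathsf{lead}$ plays a vertex $p'$, $\mathsf{follow}$ plays a vertex $p$, and the workers and witnesses play a bit vector $z$. The following letters are allowed.

| Outcome | Condition | Loser |
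|---|---|---|
| pending at $p$ | $p'=p$ and $z=z(p)$ | $j$ for $\mathrm{move}(j)$, $\mathsf{switch}$ for a test, nobody for halt |
| done at $p$ | $p'=p$ and $z=z^+(p)$ | $\mathsf{lead}$ |
| advancing to $p'$ | $p'$ is a successor of $p$ and $z=z^+(p)$ | $\mathsf{follow}$ |

**Store branch.** The workers play the store. If they reach color $\gamma$, there is a last round in which $\mathsf{lead}$ and $\mathsf g_\gamma$ play bits. If the bits are equal, $\mathsf g_\gamma$ loses. Otherwise, $\mathsf{switch}$ loses.

All twelve goal DFAs have this transition structure, and each accepts at the terminals where its agent wins. Each action set has polynomial size, so the full transition tables do too.

Intuitively, a worker improves by flipping its control bit. In the same step, it can rewrite its strategy in the store branch, which is not being played at that moment.

**Theorem 5.4.** *If the store and program are positive, then $G$ has an improvement cycle, and an $\Omega$-NE is reachable from the all-$0$ profile. If they are negative, then every improvement path in $G$ is finite, and no $\Omega$-NE is reachable from the all-$0$ profile.*

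*Proof.* An improvement never leads to the dead terminal. At every other outcome, only the unique loser can move. The possible steps are therefore as follows.

1. From pending at $\mathrm{move}(j)$, worker $j$ must flip its control bit, which gives done. It may also change its strategy in the store.
2. From done at $p$, $\mathsf{lead}$ must play a successor $p'$ of $p$, which gives advancing to $p'$.
3. From advancing to $p'$, $\mathsf{follow}$ must play $p'$. Since $z=z(p')$, this gives pending at $p'$.
4. From pending at $\mathrm{test}(\gamma)$, $\mathsf{switch}$ must choose the store branch. The workers' profile must have some color $\gamma'$, and $\mathsf g_{\gamma'}$ must be the loser there. That witness must then flip its last-round bit, and it may also flip its control bit. Now $\mathsf{switch}$ loses and can improve only by returning to the control branch. It wins there only if the outcome has become done, which requires $\gamma'=\gamma$.

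Thus the pending outcomes along an improvement path, together with the workers' strategies in the store, form an execution. Moreover, every infinite path contains infinitely many pending outcomes. Indeed, once its outcome is not dead, it leaves the store branch within two steps and reaches a pending outcome within two more. Finally, the $\Omega$-NEs are exactly the profiles that are pending at a halt vertex, and the all-$0$ profile is pending at the start. This proves the negative case.

For the positive case, we simulate an execution by steps 1–4. The only additional requirement is that, whenever a test begins, $\mathsf{lead}$ matches the witness's bit in every last round of the store branch. This holds in the all-$0$ profile, and $\mathsf{lead}$ restores it whenever it takes step 2.

A halting execution therefore leads to an $\Omega$-NE, and an infinite execution gives an infinite improvement path. All profiles on that path can be taken to play $0$ beyond a fixed depth. There are finitely many such profiles, so the path contains a cycle. ∎

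The game $G$ has an $\Omega$-NE in both cases, so the hardness lies entirely in reaching one. For $k>12$, we add agents that are never active and that win at every terminal except the dead one. Since EXPSPACE is closed under complement, Lemma 5.3 and Theorems 5.1 and 5.4 give the main result.

**Theorem 5.5.** *For every fixed $k\ge12$, Reachability, Acyclicity and Termination are EXPSPACE-complete for $k$-agent iBGs with DFA goals. Hardness holds even when all goals are decided within polynomially many rounds. For Reachability, it holds even when $W=\Omega$ and the initial profile is constant.*

## 6 Concluding Remarks

Theorem 5.5 determines the complexity of reaching a $W$-NE by unilateral improvements, and of deciding whether such improvements always stop, for any fixed number of agents that is at least twelve.

*Existence and Reachability.* The PSPACE lower bound of [17] comes from DFA intersection [10] and needs an unbounded number of goals. With twelve agents, existence is in P while reachability is EXPSPACE-complete, so the two problems are separated unconditionally. In our hard instances all goals share one acyclic automaton, and the exponential memory is held in the strategies.

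*Future Work.* We have not determined the exact complexity for between two and eleven agents. When the number of agents is part of the input, a gap remains between EXPSPACE and 2EXPSPACE. For weak acyclicity we have shown only decidability, and the proof of Theorem 4.4 gives no explicit bound on $m^*$.

## Notation Glossary

| Symbol | Meaning |
|---|---|
| $t_\pi$, $W_\pi$ | The primary trace of $\pi$ and its winners |
| $q(u)$ | The state of the product of the goal DFAs after $u$ |
| $D(\alpha,\beta)$ | The agents whose actions differ in $\alpha$ and $\beta$ |
| $Z_\pi(u)$ | The agents that must deviate from $\pi$ to produce $u$ |
| $\pi\to\pi'$ | An improvement step |
| $c\preceq_S c'$ | Configuration $c$ has an $S$-embedding in $c'$ |
| $\mathrm{type}_S(c)$ | The finite type of $c$ (Definition 3.3) |
| $\mathcal C$ | A layered automaton constraining the two ends of a path |
| $\mathcal B_M$ | The frame for paths whose set of movers is $M$ |
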